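# Sample Empirical Likelihood and the Least Favourable Finite Population for Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sample empirical likelihood ratio tests for quantile regression are calibrated under the assumption that the finite population has a smooth limit. We ask how large their size can be without that assumption. We consider one linear hypothesis on the census coefficients, covariates with a fixed finite range, responses without ties inside covariate cells, and designs with bounded weights that satisfy a variance bound and a central limit theorem. The limiting size is bounded by a Gaussian probability attached to a convex cone, which is determined by the covariate values and the hypothesis. Under simple random sampling the bound is attained for contrasts of domain quantiles, for two-parameter models, and for a slope adjusted for one categorical variable. For a difference of two quantiles with a negligible sampling fraction, the nominal 5% test has worst-case limiting size 6.2%, and the cut-off 4.25 in place of 3.84 restores the level. The main tool is a Gaussian inequality: among all boundaries that separate a polyhedral cone from its negative, the boundary of the cone has the neighbourhood of least measure.

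*Key words and phrases:* Design-based inference, Domain quantiles, Gaussian isoperimetry, Least favourable population, Non-differentiable estimating functions, Nuisance parameters.

## 1. Introduction

Design-based inference treats the values in a finite population as fixed, so that nothing need be assumed about how they arose. Empirical likelihood (Owen, 1988) has been adapted to this setting by Chen and Kim (2014), Berger and De La Riva Torres (2016) and Oguz-Alper and Berger (2016), among others. Zhao, Haziza and Wu (2022) extended the sample empirical likelihood ratio test to problems with both nuisance parameters and non-differentiable estimating functions, with quantile regression as the leading example. Their theory requires the census estimating function to have a differentiable limit. Results for independent data rest on similar assumptions (Parente and Smith, 2011).

For quantile regression this requirement is a model for the responses, since it says that they are spread evenly near the fitted quantiles. Survey responses are often heaped, with dense clusters and empty stretches. Smoothness is not needed to test the whole vector of $p$ coefficients, and enters only when nuisance parameters are profiled out. This raises a question: which finite population is least favourable for the profile test, and what is the size of the test there?

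Knight (1998) showed that regression quantiles have non-normal limits when the density is irregular. Chernozhukov, Hansen and Jansson (2009) avoided smoothness by projecting a confidence region for all the coefficients, which in large samples costs $p$ degrees of freedom. Miller (2024) used the $\chi^2_1$ cut-off for a difference of two quantiles and found it conservative in simulations. The representation of a likelihood ratio as a Gaussian distance to a set goes back to Chernoff (1954), and Namkoong (2026) obtained it for empirical likelihood with directionally differentiable functionals. That result describes the limit at a given distribution. Andrews and Mikusheva (2016) bounded such distances using the curvature of the null set, which is unbounded in our problem. We know of no earlier determination of the worst case over populations.

This paper makes four contributions. The first three concern one linear hypothesis, covariates with a fixed finite range, responses without ties inside cells, and the design conditions of Section 2.

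(i) We bound the limiting size over all response vectors in terms of an explicit convex cone.

(ii) We construct populations that attain the bound when this cone is generated by signed covariate vectors and the design effects are equal.

(iii) Under simple random sampling, we characterize the hypotheses for which the $\chi^2_1$ calibration is valid for every population.

(iv) We prove the Gaussian inequality that identifies the worst case for a two-sided test.

Section 2 states the results on the test and Section 3 the Gaussian inequality. Section 4 discusses implementation, and Section 5 contains additional remarks. The regularity conditions and all proofs are in the Supplementary Material that follows the main text.

## 2. Sample Empirical Likelihood Ratio Tests without Smoothness

Consider a sequence of finite populations with values $(X_i,Y_i)$, $i=1,\ldots,N$. The covariates take values in a fixed finite set $\mathcal X$ that spans $\mathbb R^p$, where $p\ge2$. The units with $X_i=x$ form the *cell* $x$. For $\tau\in(0,1)$ let $\rho_\tau(y)=y\{\tau-I(y<0)\}$. The census parameter $\theta_N$ is any minimizer of $\sum_i\rho_\tau(Y_i-X_i^{\rm T}\theta)$. Put
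$$g_i(\theta)=X_i\{I(Y_i<X_i^{\rm T}\theta)-\tau\},\qquad U_N(\theta)=N^{-1}\sum_{i=1}^Ng_i(\theta).$$

The sample $\mathcal S$ has inclusion probabilities $\pi_i$ and expected size $n$. Let $\hat U_N(\theta)=N^{-1}\sum_{i\in\mathcal S}\pi_i^{-1}g_i(\theta)$ and
$$l_n(\theta)=\sup_\lambda\sum_{i\in\mathcal S}\log\{1+\lambda^{\rm T}\pi_i^{-1}g_i(\theta)\},$$
where $\lambda$ keeps all arguments of the logarithm positive. For a fixed $c\ne0$, the statistic of Zhao, Haziza and Wu (2022) for $H_0:c^{\rm T}\theta_N=t$ is
$$T_n(t)=2\Big\{\inf_{c^{\rm T}\theta=t}l_n(\theta)-\inf_\theta l_n(\theta)\Big\}.$$
We write $T_n=T_n(c^{\rm T}\theta_N)$.

Conditions C1–C3 require cells of non-negligible size without tied responses, bounded weights, a variance bound for the design, and the limits
$$nN^{-2}\sum_{i=1}^N\pi_i^{-1}g_i(\theta_N)g_i(\theta_N)^{\rm T}\to W,\qquad n^{1/2}\hat U_N(\theta_N)\to N(0,\Omega),\tag{2.1}$$
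with $\Omega$ nonsingular. They place no restriction on the spacing of the responses. Let $\delta$ be the largest eigenvalue of $W^{-1}\Omega$, that is, the largest design effect.

By *simple random sampling* we mean sampling without replacement with $n\to\infty$ and $n/N\to f<1$. In that case $\Omega=(1-f)W$ and $\delta=1-f$.

### 2.1. The sign cone and the least favourable population

For a basis $B\subset\mathcal X$ of $\mathbb R^p$, write $u=\sum_{x\in B}u_{B,x}x$. The *sign cone* of the hypothesis is
$$Q=Q(\mathcal X,c)=\{u:\ c_{B,x}u_{B,x}\ge0\text{ for every basis }B\subset\mathcal X\text{ and every }x\in B\}.\tag{2.2}$$
Thus $u\in Q$ if no hyperplane spanned by covariate vectors has $u$ and $c$ strictly on opposite sides. The cone is polyhedral, contains $c$ in its interior, and does not involve the responses. Its role is that moving the right side of the census equations from $0$ into the interior of $Q$ cannot lower $c^{\rm T}\theta$, whatever the responses are.

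Let $\zeta\sim N(0,I_p)$, let $d$ denote Euclidean distance, and let $\Phi$ be the standard normal distribution function. For a polyhedral cone $C\neq\mathbb R^p$ with boundary $\partial C$, define
$$\beta_r(C)=\mathrm P\{d(\zeta,\partial C)>r\}.$$
For a half-space this equals $\mathrm P(\chi_1^2>r^2)$.

**Theorem 1.** *Suppose that Conditions C1–C3 hold. Then, for every $r>0$,*
$$\limsup_{N\to\infty}\mathrm P(T_n>\delta r^2)\le\beta_r(\Omega^{-1/2}Q).$$

**Theorem 2.** *Let the covariates satisfy Condition C1. Let $\mathcal X_0\subset\mathcal X$ span $\mathbb R^p$, and suppose that $Q_0=Q(\mathcal X_0,c)$ is generated by vectors from $\mathcal X_0\cup(-\mathcal X_0)$. Then there are responses, without ties inside cells, such that*
$$\liminf_{N\to\infty}\mathrm P(T_n>\delta r^2)\ge\beta_r(\Omega^{-1/2}Q_0)\quad\text{for every }r>0,$$
*under every design that satisfies C2 and C3 with $\Omega=\delta W$. Simple random sampling is such a design, with $W=\tau(1-\tau)\lim N^{-1}\sum_iX_iX_i^{\rm T}$. If $\mathcal X_0=\mathcal X$, the bound of Theorem 1 is attained.*

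The least favourable population has a simple form. In each cell $x\in\mathcal X_0$, the responses above the quantile are packed close to it if $x\in Q_0$, and those below are packed close to it if $-x\in Q_0$. On every other side of every cell there is a gap.

### 2.2. Special cases

**Corollary 1.** *Let $X_i$ be the vector of indicators of $p$ domains, and let all entries of $c$ be non-zero. If C1–C3 hold and $\Omega$ is diagonal, then*
$$\limsup_{N\to\infty}\mathrm P(T_n>\delta r^2)\le2^{-p}\sum_{j=1}^p\binom pj\mathrm P(\chi_j^2>r^2)+\{1-\Phi(r)\}^p.\tag{2.3}$$
*Under simple random sampling some population attains the bound.*

This covers differences of quantiles ($p=2$) and differences in differences ($p=4$). The matrix $\Omega$ is diagonal under simple random sampling, and whenever the domains are sampled independently.

**Corollary 2.** *Under C1 and simple random sampling, some population attains the bound of Theorem 1 in each of the following cases.*

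*(i) $p=2$.*

*(ii) $X_i$ consists of the indicators of $p-1$ domains and one further regressor, and $c^{\rm T}\theta$ is the coefficient of that regressor. If its least and greatest values in domain $j$ are $\ell_j$ and $h_j$, then*
$$Q=\Big\{(s,y)\in\mathbb R^{p-1}\times\mathbb R:\ y\ge\sum_j\max(\ell_js_j,h_js_j)\Big\}.$$

Take equal domains in (ii), with a regressor that is $\pm1$ in equal proportions. The standardized cone is then $\{y\ge(p-1)^{-1/2}\sum_j|s_j|\}$. Its distance from $\zeta$ is at least $2^{-1/2}\{(p-1)^{-1/2}\sum_{j<p}|\zeta_j|-\zeta_p\}$, which grows like $p^{1/2}$. Hence the worst-case size of any fixed cut-off tends to one as $p$ grows, although all covariates are binary.

**Corollary 3.** *Under C1–C3,*
$$\limsup_{N\to\infty}\mathrm P(T_n>\delta r^2)\le\tfrac12\mathrm P(\chi_{p-1}^2>r^2)+\tfrac12\mathrm P(\chi_p^2>r^2).\tag{2.4}$$
*Under simple random sampling, the right side is the supremum of the left side over covariates and responses.*

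So in the worst case, profiling out $p-1$ parameters saves only half a degree of freedom. The same mixture is familiar from tests of inequality constraints (Perlman, 1969; Kodde and Palm, 1986).

**Corollary 4.** *Fix covariates satisfying C1, use simple random sampling, and let $r>0$. The inequality*
$$\limsup_{N\to\infty}\mathrm P\{T_n>(1-f)r^2\}\le\mathrm P(\chi_1^2>r^2)$$
*holds for all responses without ties inside cells if and only if $c$ is a multiple of some $x\in\mathcal X$ and the vectors of $\mathcal X$ not parallel to $x$ lie in a hyperplane.*

In a model with an intercept, the condition says that the hypothesis concerns the quantile of a single cell that has its own free parameter.

## 3. A Gaussian Inequality for Cones

The statistic $T_n$ behaves like a squared distance from a normal vector to a set that separates $Q$ from $-Q$. That set depends on the responses and need not be smooth, convex or conical. Each of the two one-sided errors is at most the Gaussian probability of being far from $Q$. Adding these bounds, however, would nearly double the true worst case in Corollary 1 at the usual levels. The next theorem gives the exact answer. We have not found it in the literature.

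**Theorem 3.** *Let $C\ne\mathbb R^p$ be a polyhedral convex cone. Let $A^+$ and $A^-$ be closed sets with $A^+\cup A^-=\mathbb R^p$, $C\subset A^+$ and $-C\subset A^-$. Then, for every $r>0$,*
$$\mathrm P\{d(\zeta,A^+\cap A^-)>r\}\le\beta_r(C).$$
*Equality holds when $A^+=C$ and $A^-$ is the closure of its complement.*

Let $C\subset C'\neq\mathbb R^p$ be polyhedral cones, and take for $A^+$ and $A^-$ the cone $C'$ and the closure of its complement. The theorem gives
$$\beta_r(C')\le\beta_r(C).\tag{3.1}$$

The proof uses the Gaussian isoperimetric inequality and the symmetrization of Ehrhard (1983). It also passes from two sets to their union and intersection, a device familiar from extremal set theory.

## 4. Practical Implementations

Let $\hat\theta$ minimize the survey weighted check loss. Lemma 3 below shows that
$$\hat W=nN^{-2}\sum_{i\in\mathcal S}\pi_i^{-2}g_i(\hat\theta)g_i(\hat\theta)^{\rm T}$$
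is consistent under C1–C3. Suppose that $\hat\Omega$ is also consistent, as $(1-n/N)\hat W$ is under simple random sampling. Let $\hat\delta$ be the largest eigenvalue of $\hat W^{-1}\hat\Omega$, and let $\hat r$ solve $\beta_{\hat r}(\hat\Omega^{-1/2}Q)=\alpha$. By Theorem 1 and continuity,
$$\{t:\ T_n(t)\le\hat\delta\hat r^2\}$$
has limiting coverage at least $1-\alpha$. No density estimate or bandwidth is involved.

The value $\hat r$ can be found by simulating $\zeta$, since the distance to the boundary of a polyhedral cone requires at most a quadratic program. By (3.1), a smaller polyhedral cone gives a valid, larger cut-off. If $\Omega\preceq W$ is known, then (2.3) and (2.4) can be used with $\delta$ replaced by one, and joint inclusion probabilities are not needed.

Table 1 evaluates (2.3) and (2.4). Where $T_n(t)$ is locally quadratic in $t$, the length of an interval is proportional to the square root of the cut-off. For a difference of two quantiles, validity over all the populations considered here then costs 5% in length, against 25% for projection.

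**Table 1:** Worst-Case Limiting Size and Sharp Cut-off at the 5% Level, Simple Random Sampling with $f=0$

| | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|
| Contrast of domain quantiles: size of cut-off 3.84 | 0.062 | 0.109 | 0.164 |
| Contrast of domain quantiles: sharp cut-off | 4.25 | 5.43 | 6.50 |
| Worst covariates: size of cut-off 3.84 | 0.098 | 0.213 | 0.353 |
| Worst covariates: sharp cut-off | 5.14 | 7.05 | 8.76 |
| Projection cut-off | 5.99 | 7.81 | 9.49 |

## 5. Additional Remarks

The results do not conflict with those of Zhao, Haziza and Wu (2022), whose smoothness condition excludes the least favourable populations. They measure how much that condition contributes.

Our results are asymptotic and concern a single linear hypothesis in a just-identified model. Continuous covariates are not covered. Tied responses are covered only after the ties are broken by a perturbation, which may be arbitrarily small, and the parameter is then that of the perturbed population.

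Theorem 1 is not claimed to be sharp if $\Omega$ is not proportional to $W$, or if $Q$ is not generated by signed covariate vectors. In the latter case, with $\Omega=\delta W$, Theorem 2 applied to any basis $\mathcal X_0$ still gives a lower bound. The exact worst case in these situations remains open.

## Supplementary Material

### S1. Regularity conditions

**C1.** The set $\mathcal X$ is fixed and finite, does not contain $0$, and spans $\mathbb R^p$. The proportion of units in each cell has a positive limit. No two units in a cell have the same response.

**C2.** Sampling is without replacement and $n=\sum_i\pi_i\to\infty$. For a constant $K$, we have $K^{-1}\le N\pi_i/n\le K$, and
$$\mathrm{Var}\Big(\sum_{i\in\mathcal S}b_i\Big)\le K\sum_{i=1}^N\pi_ib_i^2\quad\text{for all }b_1,\ldots,b_N\ge0.$$

**C3.** The limits (2.1) exist, the second in distribution, and $\Omega$ is positive definite.

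The variance bound holds whenever $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$. The matrix $W$ is positive definite by C1 and C2, because $g_ig_i^{\rm T}\succeq\min(\tau,1-\tau)^2X_iX_i^{\rm T}$.

Under C1 and simple random sampling, C2 holds. Also, C3 holds with $\Omega=(1-f)W$ along every subsequence on which the first limit in (2.1) exists. This follows from the central limit theorem of Hájek (1960), since the $g_i$ are bounded and $U_N(\theta_N)=O(N^{-1})$.

We use one further fact. In the product $d(\zeta,\partial C)=\|\zeta\|\,d(\zeta/\|\zeta\|,\partial C)$, the factors are independent and the second is almost surely positive. Hence $\beta_r(\Omega^{-1/2}C)$ is continuous in $(r,\Omega)$ and strictly decreasing in $r$.

### S2. Proof of Theorem 3

Write $\gamma$ for the standard Gaussian measure in any dimension, and $V^\rho=\{z:d(z,V)<\rho\}$. The Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirel'son, 1978) states that
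$$\gamma(V^\rho)\ge\Phi[\Phi^{-1}\{\gamma(V)\}+\rho]$$
for Borel sets $V$ and $\rho>0$.

**Lemma 1.** *Let $V\subset\mathbb R^p$ be open with $V^{2r}\cap(-V)=\emptyset$, and let $a$ be a unit vector. Then*
$$\gamma(V^{2r}\cap\{a^{\rm T}z<-r\})\ge\gamma(V\cap\{a^{\rm T}z\le r\}).$$

*Proof.* First let $p=2$. The set $V$ has no point of norm less than $r$. It therefore suffices to compare angular measures $|\cdot|$ on each circle of radius $\rho>r$.

Put $b=\arcsin(r/\rho)$ and measure angles from $-a$. The two half-planes cut out the arcs
$$J_1=(-\pi/2+b,\ \pi/2-b),\qquad J_2=[-\pi/2-b,\ \pi/2+b].$$
Two points of the circle are at distance less than $2r$ exactly when their angular distance is less than $2b$. Let $E$ be the open set of angles belonging to $V$, and let superscripts on $E$ denote angular neighbourhoods. It suffices to prove
$$|E^{2b}\cap J_1|\ge|E\cap J_2|.$$
We may assume that $E$ is non-empty.

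Suppose that $J_1\subset E^{2b}$. By hypothesis $E^b$ and $E^b+\pi$ are disjoint, so $|E^b|\le\pi$. Since $E^b$ is not the whole circle, $|E^b|\ge|E|+2b$. Thus $|E|\le\pi-2b=|J_1|$, as required.

Otherwise choose $\omega\in J_1\setminus E^{2b}$. Then
$$E\cap J_2\subset[-\pi/2-b,\ \omega-2b]\cup[\omega+2b,\ \pi/2+b].$$
Shift the first part by $2b$ and the second by $-2b$. The images lie in $[-\pi/2+b,\omega]$ and $[\omega,\pi/2-b]$ respectively, and they lie in $E^{2b}$ because $E$ is open. This proves the planar case.

For $p>2$ write $z=(s,y)$ with $s=a^{\rm T}z$. Let $V_s\subset\mathbb R^{p-1}$ be the section of $V$ at $s$, and put $v(s)=\Phi^{-1}\{\gamma(V_s)\}$. By Fatou's lemma $v$ is lower semicontinuous, so
$$\tilde V=\{(s,y)\in\mathbb R^2:\ y<v(s)\}$$
is open. The section of $\tilde V^{2r}$ at $s'$ is $(-\infty,w(s'))$, where
$$w(s')=\sup_{|s-s'|<2r}\big[v(s)+\{4r^2-(s-s')^2\}^{1/2}\big].$$
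By the isoperimetric inequality, the section of $V^{2r}$ at $s'$ has measure at least $\Phi\{w(s')\}$. That section is disjoint from $-V_{-s'}$, so $w(s')\le-v(-s')$.

The section of $-\tilde V$ at $s'$ is $(-v(-s'),\infty)$. Hence $\tilde V^{2r}\cap(-\tilde V)=\emptyset$, and the planar case applies to $\tilde V$. Replacing $V$ by $\tilde V$ preserves the right side of the asserted inequality and does not increase its left side. This proves the lemma. ∎

*Proof of Theorem 3.* A ball that meets both closed sets $A^+$ and $A^-$ meets their intersection, because it is connected and covered by them. The probability to be bounded is therefore at most $\gamma(F)+\gamma(F')$, where
$$F=\{z:d(z,A^-)>r\},\qquad F'=\{z:d(-z,A^+)>r\}.$$
If $z\in F$ and $z'\in F'$, the midpoint of $z$ and $-z'$ lies in $A^+$ or $A^-$. Hence $\|z+z'\|>2r$.

Put $V=F\cap F'$ and $O=\{z:d(z,C)>r\}$. Then $\|z+z'\|>2r$ for all $z\in V$ and $z'\in F\cup F'$. Since $\pm C\subset A^\pm$, it follows that $-(F\cup F')\subset O\setminus V^{2r}$. Therefore
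$$\gamma(F)+\gamma(F')=\gamma(V)+\gamma(F\cup F')\le\gamma(V)+\gamma(O)-\gamma(V^{2r}\cap O).\tag{S.1}$$

Write $C=\bigcap_{j=1}^k\{a_j^{\rm T}z\ge0\}$ with unit vectors $a_j$. Define $V_0=V$ and
$$V_j=V_{j-1}\cap\{a_j^{\rm T}z>r\},\qquad D_j=V_{j-1}^{2r}\cap\{a_j^{\rm T}z<-r\}.$$
Each $V_{j-1}$ satisfies the hypothesis of Lemma 1, so $\gamma(D_j)\ge\gamma(V_{j-1})-\gamma(V_j)$.

Each $D_j$ lies in $V^{2r}\cap O$. The sets $D_j$ are also disjoint: for $l>j$ we have $V_{l-1}\subset\{a_j^{\rm T}z>r\}$, and hence $D_l\subset\{a_j^{\rm T}z>-r\}$. Summing over $j$ gives
$$\gamma(V^{2r}\cap O)\ge\gamma(V)-\gamma(V_k).$$
So (S.1) is at most $\gamma(O)+\gamma(V_k)$. Finally, $V_k\subset\{z\in C:d(z,\partial C)>r\}$, and therefore $\gamma(O)+\gamma(V_k)\le\beta_r(C)$. In the stated case of equality, $A^+\cap A^-=\partial C$. ∎

### S3. Signed sums of covariates

**Lemma 2.** *Let $u=\sum_{x\in\mathcal X}s_xx$, and let $h\in\mathbb R^p$ satisfy $s_xx^{\rm T}h\ge0$ for all $x$.*

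*(i) If $u\in\operatorname{int}Q$, then $c^{\rm T}h\ge0$.*

*(ii) Suppose that $s_xx^{\rm T}h>0$ whenever $s_x\ne0$. Then $u\in\operatorname{int}Q$ implies $c^{\rm T}h>0$. Moreover, for any such $u$, $\sum_x|s_x|\le K_1\|u\|$, where $K_1$ depends only on $\mathcal X$.*

*Proof.* By Carathéodory's theorem for cones, $u$ is a non-negative combination of linearly independent vectors $\operatorname{sign}(s_x)x$ with $s_x\ne0$. Extend the corresponding $x$ to a basis $B\subset\mathcal X$. Every non-zero $u_{B,x}$ then has the sign of $s_x$.

If $u\in\operatorname{int}Q$ and $c_{B,x}\ne0$, then $c_{B,x}u_{B,x}>0$. So $s_x\neq0$, and $c_{B,x}$ has the sign of $s_x$. Both claims about $c^{\rm T}h=\sum_{x\in B}c_{B,x}x^{\rm T}h$ follow.

In (ii), the vectors $\operatorname{sign}(s_x)x$ with $s_x\ne0$ lie in an open half-space, so their convex hull misses the origin. There are finitely many such hulls. Take $1/K_1$ to be their least distance from the origin. ∎

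### S4. Approximation of the statistic

Put $Z_N=n^{1/2}\hat U_N(\theta_N)$ and
$$m(\theta)=n^{1/2}\{U_N(\theta)-U_N(\theta_N)\},\qquad\hat m(\theta)=n^{1/2}\{\hat U_N(\theta)-\hat U_N(\theta_N)\}.$$
Let $M_N=\{m(\theta):c^{\rm T}\theta=c^{\rm T}\theta_N\}$.

**Lemma 3.** *Under C1–C3, $\hat W\to W$ in probability, and*
$$T_n=\inf_{u\in M_N}\|W^{-1/2}(Z_N+u)\|^2+o_p(1).$$

*Proof.* For a unit $i$ in cell $x$, let $b_i(y)=I(Y_i<y)-I(Y_i<x^{\rm T}\theta_N)$. Define
$$s_x(y)=\frac{n^{1/2}}N\sum_{X_i=x}b_i(y),\qquad\hat s_x(y)=\frac{n^{1/2}}N\sum_{i\in\mathcal S,\,X_i=x}\frac{b_i(y)}{\pi_i}.$$
Both functions are non-decreasing and vanish at $x^{\rm T}\theta_N$. We have $m(\theta)=\sum_xs_x(x^{\rm T}\theta)x$, and likewise for $\hat m$. Lemma 2(ii) applies to both sums with $h=\theta-\theta_N$.

*Step 1.* At a given $y$ the $b_i(y)$ have a common sign. By C2, $\hat s_x(y)$ has mean $s_x(y)$ and variance at most $K^2n^{-1/2}|s_x(y)|$. The jumps of $s_x$ have size $n^{1/2}/N\le n^{-1/2}$.

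Fix $R>0$ and $\epsilon\in(0,1)$. Choose a bounded number of points $y$ whose $s_x$-values form an $\epsilon$-grid of the range of $s_x$ within $[-R-2,R+2]$, including its extremes. Apply Chebyshev's inequality at these points and monotonicity between them, and let $\epsilon\to0$. This shows that $\hat s_x-s_x=o_p(1)$ uniformly where $|s_x|\le R+2$.

By monotonicity, with probability tending to one, $|\hat s_x|>R$ wherever $|s_x|>R+2$. Together with Lemma 2(ii), this gives, for every $R$,
$$\sup\big\{\|\hat m(\theta)-m(\theta)\|:\ \min(\|m(\theta)\|,\|\hat m(\theta)\|)\le R\big\}=o_p(1).\tag{S.2}$$

*Step 2.* The vectors $\tilde g_i(\theta)=n(N\pi_i)^{-1}g_i(\theta)$ are uniformly bounded. Put $\hat W(\theta)=n^{-1}\sum_{i\in\mathcal S}\tilde g_i(\theta)\tilde g_i(\theta)^{\rm T}$. By C2 and C3, $|\mathcal S|/n\to1$ and $\hat W(\theta_N)\to W$ in probability.

Only sampled units with $b_i\neq0$ contribute to $\hat W(\theta)-\hat W(\theta_N)$. Lemma 2(ii) therefore gives a constant $K_2$ with
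$$\|\hat W(\theta)-\hat W(\theta_N)\|\le K_2n^{-1/2}\|\hat m(\theta)\|.\tag{S.3}$$

Uniformly in $\theta$ and in bounded $\lambda$,
$$2\sum_{i\in\mathcal S}\log\{1+n^{-1/2}\lambda^{\rm T}\tilde g_i(\theta)\}=2\lambda^{\rm T}\{Z_N+\hat m(\theta)\}-\lambda^{\rm T}\hat W(\theta)\lambda+o_p(1).$$
The left side is concave in $\lambda$, vanishes at $0$, and has supremum $2l_n(\theta)$. If $\|\hat m(\theta)\|\le R$, it is negative on a sphere of radius $O_p(1)$, so its maximum lies inside that sphere. Hence, uniformly over such $\theta$,
$$2l_n(\theta)=\|W^{-1/2}\{Z_N+\hat m(\theta)\}\|^2+o_p(1).\tag{S.4}$$

Since $\sup_\theta\|\hat W(\theta)\|=O_p(1)$, taking for $\lambda$ a unit vector along $Z_N+\hat m(\theta)$ gives, uniformly in all $\theta$,
$$2l_n(\theta)\ge2\|\hat m(\theta)\|-O_p(1).\tag{S.5}$$

*Step 3.* By (S.4), $l_n(\theta_N)=O_p(1)$. By (S.5), with probability arbitrarily close to one for large $R$, the infimum of $l_n$ under the null hypothesis can be restricted to $\|\hat m(\theta)\|\le R$. The infimum in the lemma can likewise be restricted to $\|u\|\le R$, because $0\in M_N$. By (S.2) and (S.4), twice the first infimum differs from the second by $o_p(1)$.

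At $\hat\theta$, zero is a subgradient of the weighted check loss, and at most one unit per cell has zero residual. Thus $Z_N+\hat m(\hat\theta)=O(n^{-1/2})$. Now (S.4) gives $0\le\inf_\theta l_n(\theta)\le l_n(\hat\theta)=o_p(1)$, and (S.3) gives $\hat W=\hat W(\hat\theta)\to W$. ∎

### S5. Proof of Theorem 1

Write
$$L(\theta)=n^{1/2}N^{-1}\sum_i\rho_\tau(Y_i-X_i^{\rm T}\theta)=\sum_xL_x(x^{\rm T}\theta),$$
where each $L_x$ is convex. Every subgradient of $L$ at $\theta$ is within $O(n^{-1/2})$ of $n^{1/2}U_N(\theta)$, because at most one unit per cell has zero residual. Since $0\in\partial L(\theta_N)$, every such subgradient is also within $O(n^{-1/2})$ of $m(\theta)$, uniformly in $\theta$.

By C1 there is $\kappa_0>0$ such that $L(\theta)-\kappa_0n^{1/2}\|\theta\|$ is bounded below for each large $N$. So for large $N$ and $\|u\|\le n^{1/4}$, the set $\Theta(u)=\{\theta:u\in\partial L(\theta)\}$ is non-empty and convex. The graph of $\Theta$ over this ball is compact. Define
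$$A^\pm=\{u:\|u\|\ge n^{1/4}\}\cup\{u:\|u\|\le n^{1/4},\ \pm c^{\rm T}(\theta-\theta_N)\ge0\text{ for some }\theta\in\Theta(u)\}.$$
These sets are closed and cover $\mathbb R^p$.

Let $\theta\in\Theta(u)$. Write $u=\sum_x\sigma_xx$ and $0=\sum_x\sigma_x^0x$, with $\sigma_x\in\partial L_x(x^{\rm T}\theta)$ and $\sigma_x^0\in\partial L_x(x^{\rm T}\theta_N)$. Convexity gives
$$(\sigma_x-\sigma_x^0)\,x^{\rm T}(\theta-\theta_N)\ge0\quad\text{for every }x.$$
By Lemma 2(i), $\operatorname{int}Q\subset A^+$. Reversing signs gives $-\operatorname{int}Q\subset A^-$. Taking closures, we get $\pm Q\subset A^\pm$.

Suppose that $u\in A^+\cap A^-$ and $\|u\|<n^{1/4}$. The convex set $\Theta(u)$ then contains a point with $c^{\rm T}\theta=c^{\rm T}\theta_N$. Hence $d(u,M_N)=O(n^{-1/2})$.

Put $\zeta_N=-\Omega^{-1/2}Z_N$ and $H_N=\Omega^{-1/2}(A^+\cap A^-)$. Since $0\in H_N$, the point of $H_N$ nearest to $\zeta_N$ has norm $O_p(1)$, so the previous paragraph applies to it with probability tending to one. Lemma 3 and the inequality $\|W^{-1/2}v\|^2\le\delta\|\Omega^{-1/2}v\|^2$ give
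$$T_n^{1/2}\le\delta^{1/2}d(\zeta_N,H_N)+o_p(1).$$

The functions $d(\cdot,H_N)$ are 1-Lipschitz, and $\zeta_N\to\zeta$ in distribution. Skorokhod's representation therefore yields, for $0<\epsilon<r$,
$$\limsup\mathrm P(T_n>\delta r^2)\le\limsup\mathrm P\{d(\zeta,H_N)>r-\epsilon\}\le\beta_{r-\epsilon}(\Omega^{-1/2}Q).$$
The last step is Theorem 3, applied to the sets $\Omega^{-1/2}A^\pm$. Let $\epsilon\to0$. ∎

### S6. Proof of Theorem 2

Let $G=Q_0\cap\{\mathcal X_0\cup(-\mathcal X_0)\}$. This set generates $Q_0$. There is $\kappa>0$ such that
$$\max_{g\in G}g^{\rm T}\theta\ge\kappa\|\theta\|\quad\text{whenever }c^{\rm T}\theta=0.\tag{S.6}$$
Indeed, otherwise compactness gives a unit vector $\theta\perp c$ with $u^{\rm T}\theta\le0$ for all $u\in Q_0$. This is impossible, because $c+\epsilon\theta\in Q_0$ for small $\epsilon>0$.

Put $\Lambda=\max_x\|x\|/\kappa$. In a cell $x$ with $N_x$ units, assign distinct responses, of which $\lceil\tau N_x\rceil-1$ are negative, one is zero and the rest are positive. Place them as follows.

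- The positive responses lie in $(0,1)$ if $x\in\mathcal X_0\cap Q_0$, and in $(\Lambda,\infty)$ otherwise.
- The negative responses lie in $(-1,0)$ if $x\in\mathcal X_0\cap(-Q_0)$, and in $(-\infty,-\Lambda)$ otherwise.

Zero is a $\tau$-quantile of every cell, so we may take $\theta_N=0$. It is the unique minimizer if no $\tau N_x$ is an integer. Under simple random sampling, the stated formula for $W$ follows by summing over cells.

Let $c^{\rm T}\theta=0$. If $\|\theta\|\ge1/\kappa$, then by (S.6) the fitted value in some cell has passed all the responses on one side of zero. By Lemma 2(ii), $\|m(\theta)\|$ is then at least a positive constant times $n^{1/2}$.

If $\|\theta\|<1/\kappa$, then $|x^{\rm T}\theta|<\Lambda$ for all $x$. Discarding the zero responses changes $m(\theta)$ by $O(n^{-1/2})$ and leaves a vector
$$u=\sum_{x\in\mathcal X_0}s_xx,$$
in which $s_x\ne0$ implies $\operatorname{sign}(s_x)x\in G$ and $s_xx^{\rm T}\theta>0$. Thus $u\in Q_0$. By Lemma 2(ii) for $\mathcal X_0$, the equality $c^{\rm T}\theta=0$ excludes $u\in\operatorname{int}Q_0$. So $u\in\partial Q_0$.

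Lemma 3 now gives
$$T_n^{1/2}\ge d(-W^{-1/2}Z_N,\ W^{-1/2}\partial Q_0)-o_p(1).$$
When $\Omega=\delta W$, the right side converges in distribution to $\delta^{1/2}d(\zeta,\Omega^{-1/2}\partial Q_0)$. This proves the lower bound, which matches Theorem 1 when $\mathcal X_0=\mathcal X$. ∎

### S7. Proofs of the corollaries

*Corollary 1.* There is only one basis. So $Q$ is an orthant generated by signed covariate vectors, and a diagonal $\Omega^{-1/2}$ maps it onto itself. By symmetry, take it to be the positive orthant. If exactly $j\ge1$ coordinates of $\zeta$ are negative, the squared distance to the boundary is conditionally $\chi_j^2$. If none is negative, the distance is $\min_j\zeta_j$. This gives (2.3), and Theorem 2 gives attainment. ∎

*Corollary 2.* If $p=2$, then $Q$ is either a sector between two lines spanned by covariate vectors or a half-plane. In the second case some covariate vector is parallel to $c$. In both cases, signed covariate vectors generate $Q$.

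In (ii), write the covariate vectors as $(e_j,v)$, where $e_j$ indicates the domain. A hyperplane that is spanned by such vectors and misses $c$ has the form $y=\sum_jv_js_j$, with one value $v_j$ taken from each domain. This gives the formula for $Q$. The cone is generated by the vectors $(e_j,h_j)$, the vectors $-(e_j,\ell_j)$, and $c$. Since $\mathcal X$ spans $\mathbb R^p$, we have $h_j>\ell_j$ for some $j$, so $c$ is redundant. Apply Theorem 2. ∎

*Corollary 3.* The cone $\Omega^{-1/2}Q$ contains a ray. For a ray, $\beta_r$ is the right side of (2.4). The bound follows from Theorem 1 and (3.1).

For sharpness, use Corollary 2(ii) with equal domains. In each domain, let the regressor equal $\pm A$ in proportions $A^{-2}/2$ each, and $\pm1$ in equal proportions otherwise, where $A>1$. For the population of Theorem 2, the standardized cone is
$$\Big\{y\ge A\{(p-1)(2-A^{-2})\}^{-1/2}\sum_j|s_j|\Big\}.$$
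It shrinks to a ray as $A\to\infty$, and its $\beta_r$ converges to that of the ray. ∎

*Corollary 4.* Suppose that the stated condition holds. Every basis then consists of a multiple of $c$ and a basis of one fixed hyperplane, so $Q$ is a half-space. Theorem 1, applied along subsequences, gives the inequality.

Suppose that the condition fails. If no covariate vector is parallel to $c$, take any basis $B$. Otherwise the vectors not parallel to $c$ span $\mathbb R^p$, and we take $B$ from among them. In either case $c$ has at least two non-zero coordinates in $B$.

The cone $Q(B,c)$ is generated by signed vectors of $B$, so Theorem 2 applies with $\mathcal X_0=B$. After standardization, this cone lies in a wedge
$$C'=\{a_1^{\rm T}z\ge0,\ a_2^{\rm T}z\ge0\},$$
whose unit normals make an angle $\psi\in(0,\pi)$. Polar coordinates in the plane of $a_1$ and $a_2$ give
$$\mathrm P\{d(\zeta,C')>r\}=1-\Phi(r)+\frac\psi{2\pi}e^{-r^2/2},$$
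$$\mathrm P\{\min(a_1^{\rm T}\zeta,a_2^{\rm T}\zeta)>r\}=1-\Phi(r)-\frac1\pi\int_0^{\psi/2}e^{-r^2/(2\cos^2\omega)}\,d\omega.$$
Their sum is $\beta_r(C')$. It exceeds $2\{1-\Phi(r)\}$, because the integrand is less than $e^{-r^2/2}$ for $\omega>0$. By (3.1) and Theorem 2, the inequality in the corollary fails for some population. ∎
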